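\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{A Short Proof of the Error Bound for RPA Decoding of Reed-Muller Codes Over the BSC}
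\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rameshwar and Lalitha (2024) bounded the error probability of the Recursive Projection-Aggregation (RPA) decoder for the Reed-Muller code $\RM(m,r)$ over a binary symmetric channel (BSC). We give a short, self-contained proof of their bound. Earlier proofs estimate first-order decoding errors and aggregation errors separately, and join the estimates by a recurrence. We show that, with one-dimensional projections, one deterministic condition on the noise makes both steps succeed, so that a single union bound suffices. For $2\le r\le m$, blocklength $N=2^m$ and crossover probability $p\in(0,\frac12)$, the error probability is at most $2N^r\exp\big(-2^{-r-1}N(1-2p)^{2^r}\big)$, which has four times the original exponent. With one more ingredient, an inequality of Finner, we obtain the same bound for $k$-dimensional projections whenever $k$ divides $r-1$.
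\end{abstract}

\section{Introduction}

Reed-Muller (RM) codes \cite{reed,muller} consist of the truth tables of low-degree Boolean polynomials. Under optimal decoding they achieve the capacity of the erasure channel \cite{kud} and of every binary memoryless symmetric (BMS) channel \cite{reeves,abbesandon}. Much less is known about efficient decoders. The classical ones include Reed's majority-logic algorithm \cite{reed}, Dumer's recursive algorithms \cite{dumer}, and, for first-order codes, maximum likelihood decoding by the Fast Hadamard Transform (FHT) \cite{fht}.

The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} sums the received word over the cosets of a subspace, decodes the resulting word of lower order, and lets all subspaces vote on each bit. Rameshwar and Lalitha \cite{rl} proved an explicit bound on its error probability over the binary symmetric channel (BSC). For a fixed channel, their bound vanishes for orders up to about $\log m$, where $2^m$ is the blocklength.

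The simplest earlier analysis that we know of is due to Fathollahi, Rameshwar and Lalitha \cite{frl}. It treats soft-decision decoding over BMS channels, using Bhattacharyya parameters where \cite{rl} uses Hoeffding's inequality. Its stated conclusion is asymptotic and, for the BSC, weaker than that of \cite{rl} (see \cite[Remark 1]{frl}). The two proofs follow the same plan. After reducing to the all-zeros codeword, they estimate the probability that a first-order decoder fails. They then estimate, coordinate by coordinate, the probability that an aggregation fails given that the recursive calls below it succeed. Finally, they solve a recurrence that combines these estimates over the recursion tree.

We show that, for one-dimensional projections, the second estimate and the recurrence can both be dropped. The reason is that \emph{the condition on the noise that makes first-order decoding succeed also makes aggregation succeed}. Call a word light if the all-zeros word is its unique nearest first-order codeword. If the noise is light and its projections are correctly decoded, then aggregation removes every error at once. Hence the decoder succeeds whenever the noise and all its iterated projections are light. This statement involves no probability and holds for every transmitted codeword. What remains is one union bound over majority votes among independent bits. The proof needs no conditioning, no Fourier expansion and no channel combining, and it cites no external result.

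Several ingredients have precedents. From \cite{rl} we keep the idea of requiring every recursive call to succeed in its first iteration. Our bound on a single vote is the usual Bhattacharyya bound, applied to the first-order decoders in \cite[Lemma 5]{frl}. Bounding votes among disjoint parity checks goes back to the analysis of Reed's algorithm \cite{krich}. That a low-weight function can be recovered from its derivatives by majority is familiar from \cite{klp}. Deterministic guarantees for RPA decoding are known below half the minimum distance \cite{zch,rk}, and our induction has the same shape as that of \cite[Thm.~1]{rk}. Our contribution is a condition that passes to projections, serves both decoding steps, and is met by typical BSC noise in the regime of \cite{rl}.

\section{Notation and Preliminaries}

\subsection{Notation}

A \emph{word} on a finite vector space over $\F$ is a function from that space to $\F$. A word $\bu$ has support $\supp(\bu)$ and Hamming weight $w(\bu)=|\supp(\bu)|$. The constant words are $\mathbf{0}$ and $\mathbf{1}$, and $\oplus$ is addition modulo $2$. We write $\Ber(q)$ for the Bernoulli distribution with mean $q$, and $n_{k,m}$ for the number of $k$-dimensional subspaces of $\F^m$.

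\subsection{Reed-Muller Codes}

The code $\RM(m,r)$ consists of the words on $\F^m$ given by polynomials of degree at most $r$. Throughout, $N:=2^m$ and $d:=2^{m-r}$. The code $\RM(m,1)$ has $2N$ codewords, and each nonzero one has weight $N/2$ or $N$.

The \emph{projection} of a word $\by$ along a subspace $\V\subseteq\F^m$ is the word on $\F^m/\V$ defined by
\[
\by_{/\V}(T):=\bigoplus_{\bz\in T}\by(\bz),\qquad T\in\F^m/\V .
\]
If $\dim\V=j$, we identify $\F^m/\V$ linearly with $\F^{m-j}$. The choice of identification does not matter, since degree is invariant under linear changes of coordinates. Projection is linear, and projections compose:
\begin{equation}\label{eq:compose}
(\by_{/\B})_{/(\V/\B)}=\by_{/\V}\qquad\text{for }\B\subseteq\V .
\end{equation}
For $j\le r$, projection along $\V$ maps $\RM(m,r)$ into $\RM(m-j,r-j)$. Indeed, take coordinates in which $\V$ is spanned by the first $j$ unit vectors. Summing over $x_1,\ldots,x_j$ then kills each monomial not divisible by $x_1\cdots x_j$, and lowers the degree of the others by $j$.

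\subsection{System Model and the RPA Decoder}

A codeword $\bc\in\RM(m,r)$ is sent over the BSC$(p)$, where $p\in(0,\frac12)$. The receiver sees $\bc\oplus\bnu$, where the bits of $\bnu$ are i.i.d.\ $\Ber(p)$. By taking the expectation of a product of independent signs, we see that
\begin{equation}\label{eq:parity}
\text{a sum modulo $2$ of $t$ distinct bits of $\bnu$ is $\Ber(q)$, where } 1-2q=(1-2p)^t .
\end{equation}

Algorithm~\ref{alg:rpa} is the decoder studied in \cite{rl}. Its parameters are a dimension $k\ge1$ dividing $r-1$ and an iteration limit $M_{\mathrm{iter}}\ge1$. Ties in the first-order decoder may be broken arbitrarily. We let $\Perr(\RM(m,r))$ denote the probability that the output differs from $\bc$, maximized over $\bc$. Our bounds therefore also hold for a uniformly random codeword.

\begin{algorithm}[t]
\caption{RPA decoding with $k$-dimensional subspaces}
\label{alg:rpa}
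\begin{algorithmic}[1]
\Procedure{RPA}{$\by,m,r$}
\If{$r=1$} \Return a codeword of $\RM(m,1)$ nearest to $\by$ (found by the FHT)
\EndIf
\For{at most $M_{\mathrm{iter}}$ iterations}
\State For each $k$-dimensional subspace $\B$, set $\widehat{\by}_{\B}\gets\textsc{RPA}(\by_{/\B},m-k,r-k)$.
\State For each $\bx\in\F^m$, set $\phi(\bx)\gets\big|\{\B:\ \by_{/\B}(\bx+\B)\ne\widehat{\by}_{\B}(\bx+\B)\}\big|$.
\State Flip $\by(\bx)$ at every $\bx$ with $\phi(\bx)>n_{k,m}/2$. If there is no such $\bx$, exit the loop.
\EndFor
\State \Return $\by$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Set
\[
\theta:=(1-2p)^{2^{r-1}} .
\]
The bounds in \cite{rl} are written in terms of $p^{(j)}:=\frac12\big(1-(1-2p)^{2^j}\big)$, $\overline p:=p^{(r-2)}$, and
\[
\eta(\overline p):=\tfrac12\big(1-4\overline p(1-\overline p)\big)=\theta/2 .
\]

\begin{theorem}\label{thm:main}
Let $2\le r\le m$, $p\in(0,\frac12)$ and $M_{\mathrm{iter}}\ge1$. With one-dimensional subspaces,
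\begin{equation}\label{eq:main}
\Perr(\RM(m,r))\le 2N^r(1-\theta^2)^{d/2}\le 2N^r\exp\big(-2^{1-r}N\eta(\overline p)^2\big).
\end{equation}
In particular, for every $0<\epsilon<\eta(\overline p)$,
\[
\Perr(\RM(m,r))\le 32N^{r+1}\exp\big(-2^{-r-1}N\epsilon^2\big).
\]
\end{theorem}

The last inequality is the main theorem of \cite{rl} (Theorem III.1 there). The bound \eqref{eq:main} divides its prefactor by $16N$ and multiplies its exponent by four. The asymptotic consequence \cite[Cor.~III.1]{rl} follows as before.

\begin{corollary}\label{cor:log}
Fix $p\in(0,\frac12)$ and $0<\alpha<\alpha_0:=\ln2/\ln\frac1{1-2p}$. With one-dimensional subspaces and orders $2\le r\le\log_2(\alpha m)$, we have $\Perr(\RM(m,r))\to0$ as $m\to\infty$.
\end{corollary}
\begin{proof}
Since $2^r\le\alpha m$, we have $d\theta^2\ge2^{m(1-\alpha/\alpha_0)}/(\alpha m)$. This grows exponentially in $m$, whereas $\ln(2N^r)=O(m\log m)$.
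\end{proof}

Our second result covers subspaces of higher dimension.

\begin{theorem}\label{thm:high}
Let $2\le r\le m$, $p\in(0,\frac12)$ and $M_{\mathrm{iter}}\ge1$, and let $k$ divide $r-1$. With $k$-dimensional subspaces,
\begin{equation}\label{eq:high}
\Perr(\RM(m,r))\le 2N\,n_{k,m}^{(r-1)/k}\,(1-\theta^2)^{d/2}.
\end{equation}
In particular, for every $0<\epsilon<\eta(\overline p)$,
\begin{equation}\label{eq:highold}
\Perr(\RM(m,r))\le 64N^3\,n_{k,m}^{(r-1)/k}\exp\left(-\ln\left(\frac{1-p^{(r-k-1)}}{p^{(r-k-1)}}\right)2^{-r-1-k}N\epsilon^2\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:highold} is \cite[Thm.~III.2]{rl}. Since $n_{k,m}\le N^k$, the bound \eqref{eq:main} and Corollary~\ref{cor:log} hold for every $k$ dividing $r-1$.

\subsection{Organization of the Paper}

Section~\ref{sec:one} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:high} is needed only for Theorem~\ref{thm:high}.

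\section{Analysis With One-Dimensional Subspaces}\label{sec:one}

\subsection{A Condition for Correct Decoding}

\begin{definition}
A word $\bu$ is \emph{light} if, for every nonzero first-order codeword $\ba$ on the same space, $\bu$ equals $1$ on fewer than half of the points of $\supp(\ba)$. A word $\be$ is \emph{$r$-light} if $\be_{/\V}$ is light for every subspace $\V$ with $0\le\dim\V\le r-1$.
\end{definition}

\begin{lemma}\label{lem:light}
Let $k=1$ and $1\le r\le m$. If $\bc\in\RM(m,r)$ and $\be$ is $r$-light, then the decoder returns $\bc$ on input $\bc\oplus\be$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=1$, lightness says that $w(\be\oplus\ba)>w(\be)$ for every nonzero $\ba\in\RM(m,1)$. So $\bc$ is the unique codeword nearest to $\bc\oplus\be$.

Let $r\ge2$. For each $\B=\{\mathbf0,\bb\}$, the recursive call receives $\bc_{/\B}\oplus\be_{/\B}$, and $\be_{/\B}$ is $(r-1)$-light by \eqref{eq:compose}. By induction, the call returns $\bc_{/\B}$. Thus $\B$ is counted in $\phi(\bx)$ exactly when $\be(\bx)\ne\be(\bx+\bb)$, and so
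\[
\phi(\bx)=\begin{cases}w(\be),&\text{if }\be(\bx)=0,\\ N-w(\be),&\text{if }\be(\bx)=1.\end{cases}
\]
Lightness of $\be$, with $\ba=\mathbf1$, gives $w(\be)\le N/2-1$. Hence $\phi(\bx)>(N-1)/2$ exactly when $\be(\bx)=1$, and the first iteration produces $\bc$. The same argument with $\be=\mathbf0$ shows that a further iteration changes nothing.
\end{proof}

\subsection{The Union Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:light}, the decoder can fail only if there are a subspace $\V$ of dimension $j\le r-1$ and a nonzero $\ba\in\RM(m-j,1)$ such that $\bnu_{/\V}$ equals $1$ on at least half of $\supp(\ba)$.

Fix $\V$ and $\ba$, and let $n:=w(\ba)\ge2^{m-j-1}\ge d$. Cosets are disjoint, so by \eqref{eq:parity} the $n$ bits in question are i.i.d.\ $\Ber(q)$ with $1-2q=(1-2p)^{2^j}\ge\theta$. There are at most $2^n$ patterns with at least $n/2$ ones. Since $q<\frac12$, each has probability at most $(q(1-q))^{n/2}$. The event therefore has probability at most
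\begin{equation}\label{eq:vote}
\big(4q(1-q)\big)^{n/2}=\big(1-(1-2q)^2\big)^{n/2}\le(1-\theta^2)^{d/2}.
\end{equation}
Each $\V$ is spanned by $r-1$ vectors, not necessarily independent, so there are at most $N^{r-1}$ choices of $\V$. For each of them there are fewer than $2N$ choices of $\ba$. The union bound gives the first inequality in \eqref{eq:main}. The second follows from $1-\theta^2\le e^{-\theta^2}$ and $d\theta^2/2=2^{1-r}N\eta(\overline p)^2$.
\end{proof}

\section{Analysis With Higher-Dimensional Subspaces}\label{sec:high}

For $k>1$, the votes on a bit come from overlapping cosets, so aggregation does need a condition of its own. We show that this condition obeys the same bound \eqref{eq:vote}. Write $s:=(r-1)/k$.

\subsection{The Aggregation Step}

Let $\bu$ be a word on a space that has $M$ subspaces of dimension $k$. For a point $\bx$, let $S_{\bx}(\bu)$ be the number of these subspaces $\B$ for which $\bigoplus_{\bb\in\B\setminus\{\mathbf0\}}\bu(\bx+\bb)=1$. Call $\bu$ \emph{safe} if $S_{\bx}(\bu)<M/2$ for every $\bx$.

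\begin{lemma}\label{lem:safe}
Let $1\le r\le m$, let $k$ divide $r-1$, and let $\bc\in\RM(m,r)$. Suppose that $\be_{/\V}$ is light whenever $\dim\V=sk$, and safe whenever $\dim\V=ik$ with $0\le i<s$. Then the decoder returns $\bc$ on input $\bc\oplus\be$.
\end{lemma}
\begin{proof}
We use induction on $s$. The case $s=0$ is the base case of Lemma~\ref{lem:light}. For $s\ge1$, each $\be_{/\B}$ satisfies the hypothesis for $s-1$ by \eqref{eq:compose}, so each recursive call returns $\bc_{/\B}$. Then $\phi(\bx)$ equals $S_{\bx}(\be)$ if $\be(\bx)=0$, and $n_{k,m}-S_{\bx}(\be)$ if $\be(\bx)=1$. As $\be$ is safe, the first iteration flips exactly the errors. The same argument with $\be=\mathbf0$ covers a further iteration.
\end{proof}

To handle the overlaps we use a case of Finner's inequality \cite{finner}, in place of the concentration theorem for Lipschitz functions used in \cite{rl}. It yields the tail bound for read-$\Delta$ families of Gavinsky et al.\ \cite{glss}; see also \cite[App.~A]{dllsv}. We include the standard proof.

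\begin{lemma}[Finner]\label{lem:finner}
Let $g_1,\ldots,g_M$ be nonnegative functions of independent random bits $X_1,\ldots,X_n$. Suppose that each bit is an argument of at most $\Delta$ of the functions, where $\Delta\ge1$ is an integer. Then
\[
\E\prod_i g_i^{1/\Delta}\le\prod_i(\E g_i)^{1/\Delta}.
\]
\end{lemma}
\begin{proof}
Let $\E_1$ denote averaging over $X_1$ alone. H\"older's inequality, applied to the at most $\Delta$ factors that involve $X_1$, gives $\E_1\prod_ig_i^{1/\Delta}\le\prod_i(\E_1g_i)^{1/\Delta}$. The functions $\E_1g_i$ of $X_2,\ldots,X_n$ again satisfy the hypothesis, so we may repeat the step for each remaining bit.
\end{proof}

\subsection{The Error Probability}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Fix $\V$ of dimension $j\le r-1-k$ and a point $\bx$ of $\F^m/\V$. This quotient has $n=2^{m-j}\ge2^kd$ points. Let $M$ be the number of its $k$-dimensional subspaces. By symmetry, every nonzero vector lies in the same number $\Delta$ of them. Double counting gives
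\[
\frac M\Delta=\frac{n-1}{2^k-1}\ge\frac n{2^k}\ge d .
\]
For each such subspace $\B$, let $Z_\B:=\bigoplus_{\bb\in\B\setminus\{\mathbf0\}}\bnu_{/\V}(\bx+\bb)$. This is a sum of $(2^k-1)2^j\le2^{r-1}$ distinct noise bits, so $Z_\B\sim\Ber(q)$ with $\theta\le1-2q<1$. Each of the independent bits of $\bnu_{/\V}$ enters at most $\Delta$ of the $Z_\B$. Put
\[
g_\B:=\left(\frac{1-q}{q}\right)^{Z_\B-1/2},\qquad\text{so that}\qquad \E g_\B=2\sqrt{q(1-q)}\le\sqrt{1-\theta^2}.
\]
If $\sum_\B Z_\B\ge M/2$, then $\prod_\B g_\B^{1/\Delta}\ge1$. Markov's inequality and Lemma~\ref{lem:finner} therefore give
\begin{equation}\label{eq:votek}
\Pr\big[S_{\bx}(\bnu_{/\V})\ge M/2\big]\le(1-\theta^2)^{M/(2\Delta)}\le(1-\theta^2)^{d/2}.
\end{equation}

We now count the ways in which the hypothesis of Lemma~\ref{lem:safe} can fail. A subspace of dimension $ik$ is a sum of $i$ subspaces of dimension $k$, so there are at most $n_{k,m}^i$ of them. Lightness involves at most $2^{m-r+2}n_{k,m}^s\le Nn_{k,m}^s$ pairs $(\V,\ba)$, each bounded by \eqref{eq:vote}. Safety involves at most $N\sum_{i<s}n_{k,m}^i\le Nn_{k,m}^s$ pairs $(\V,\bx)$, each bounded by \eqref{eq:votek}; here we used $n_{k,m}\ge2$. The union bound proves \eqref{eq:high}.

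To deduce \eqref{eq:highold}, let $\rho:=1-2p^{(r-k-1)}$, so that $\rho^{2^k}=\theta$. The logarithm in \eqref{eq:highold} is
\[
\Lambda:=\ln\frac{1+\rho}{1-\rho}=2\sum_{i\ge0}\frac{\rho^{2i+1}}{2i+1}\le2^{k+1}\sum_{\ell\ge0}\frac{\theta^{2\ell}}{\ell+1}=\frac{2^{k+1}}{\theta^2}\ln\frac1{1-\theta^2}.
\]
The inequality holds because each of the $2^k$ terms with $2^k\ell\le i<2^k(\ell+1)$ is at most $\theta^{2\ell}/(\ell+1)$. For $0<\epsilon<\theta/2$, we get
\[
\Lambda\,2^{-r-1-k}N\epsilon^2\le\frac d4\ln\frac1{1-\theta^2}.
\]
The exponential in \eqref{eq:highold} is thus at least $(1-\theta^2)^{d/4}$, and \eqref{eq:high} implies \eqref{eq:highold}.
\end{proof}

\section{Conclusion and Future Work}

With one-dimensional subspaces, RPA decoding over the BSC succeeds whenever the noise is $r$-light. One induction and one union bound then give the main theorem of \cite{rl}, with better constants. Finner's inequality extends the bound to every dimension $k$ dividing $r-1$.

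We have not enlarged the range of orders for which the error probability is known to vanish on a fixed BSC, which remains about $\log m$. Lightness asks that every first-order call succeed, although aggregation can outvote some wrong calls and later iterations can repair others. A condition that tolerates such failures would be a natural next step. It would also be of interest to carry the argument over to the soft-decision decoder of \cite{frl}, which we have not treated here.

\end{document}
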